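# The Minimax Rate for Testing Pricing Kernel Monotonicity under Hidden States

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Risk aversion restricts the pricing kernel conditional on investors' information, which the econometrician does not observe. We consider $n$ periods, each providing noisy call quotes at strikes at most $1/m$ apart and a single realized return. The state price density, the physical density and the kernel may change every period with hidden states, without stationarity or mixing. On a compact window, both densities are bounded above and below and the state price density is $\beta$-Hölder. Quote errors are sub-Gaussian with scale $\sigma\le1$, given the state and the return. Taking $\beta$ and these bounds as known, we construct a finite-sample test of the hypothesis that every conditional kernel is nonincreasing. The alternatives are $s$-Hölder kernels that all rise on a common interior interval, with $0<s\le2$ and $0\le\beta\le s$. Without knowing $s$, the test detects an average rise of order

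$$\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+1}},\ \Big(\frac{\sigma^2\log n}{nm}\Big)^{\frac{s}{2s+6-\beta/s}},\ m^{-s}\Big\}.$$

We prove that no test improves on this by more than a constant factor. The nonstandard middle exponent measures how well state-dependent preferences can imitate or conceal a pricing kernel puzzle. (*JEL*: C12, C14, G13)

KEYWORDS: pricing kernel puzzle, conditioning information, monotonicity test, minimax rate, confidence band

---

The pricing kernel (PK) is the ratio of the state price density (SPD) to the physical density of the market return. For a risk-averse representative investor it decreases in the return. The estimates of Aït-Sahalia and Lo (2000), Jackwerth (2000) and Rosenberg and Engle (2002) increase over some range, a finding known as the pricing kernel puzzle. To assess its significance, Härdle, Okhrin, and Wang (2015) derive uniform confidence bands for the ratio of an SPD fitted to one day's quotes and a density fitted to historical returns. Golubev, Härdle, and Timofeev (2014) and Beare and Schmidt (2016) propose direct tests.

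The theory, however, concerns two densities that are both conditional on what investors know. Only one return is ever drawn from each conditional physical density. Pooling periods does not solve this problem, since a ratio of averages can have a bump when every individual ratio is monotone. Chabi-Yo, Garcia, and Renault (2008) show that latent states can generate the puzzle, and Linn, Shive, and Shumway (2018) attribute it to mismatched information sets. We ask whether the data can tell a real puzzle from risk aversion with hidden states, and how large the puzzle must be.

Two lines of work address conditioning. The first pairs each fitted SPD with the subsequent return and restricts the dynamics of the kernel. Its shape is constant over time in Linn, Shive, and Shumway (2018) and Cuesdeanu and Jackwerth (2018). It depends on volatility in a specified way in Schreindorfer and Sichert (2025) and Shiraya, Yamakami, and Yamazaki (2026).

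The second line, which is closest to ours, uses the fact that a monotone kernel orders expected option returns by strike. See Coval and Shumway (2001) and, for butterfly spreads among other payoffs, Chaudhuri and Schroder (2015). This ordering needs no model of the dynamics. But an option return has a noisy price in its denominator, which causes bias (Duarte, Jones, and Wang 2024). For the narrow butterflies that resolve a local bump, the noise can exceed the price itself.

We determine the minimax detection rate when the dynamics are unrestricted and the quotes are noisy, under the boundedness, smoothness and error conditions stated in the abstract. To our knowledge, neither this rate nor a test with finite-sample level in this model was previously available. The test estimates neither density. It places a uniform confidence band around averaged determinants of prices and payoffs, and a linear program checks whether the band is compatible with risk aversion. The upper and lower bounds agree up to constants, including the logarithms, for all $n$, $m$ and $\sigma\le1$.

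Several tools come from elsewhere. The determinant is the classical description of the likelihood ratio order. Multiscale shape tests were developed by Dümbgen and Spokoiny (2001), and Davies, Kovac, and Meise (2009) combine confidence regions with linear shape constraints. The summation in Lemma 4 is a sparse-grid argument in the sense of Smolyak (1963). Lower bounds built from correlated perturbations of two functions appear in Robins et al. (2009).

Section 1 introduces the model and the determinants. Section 2 gives the band, the test and its power. Section 3 contains the lower bounds, and Section 4 concludes. The assumptions and the longer proofs are in the Appendix.

## 1 CONDITIONAL PRICING KERNELS

Consider nonoverlapping periods $t=1,\dots,n$, with $n\ge2$, and a filtration $(\mathcal F_t)$. The $\sigma$-field $\mathcal F_t$ contains the state of the economy at the start of period $t$ and all earlier data. Given $\mathcal F_t$, the return $R_t$ has physical density $p_t$ and SPD $q_t$. We study

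$$\mathcal K_t=q_t/p_t,\qquad w_t=1/\mathcal K_t$$

on a compact window of returns. Shocks realized after the start of the period are integrated out, so $\mathcal K_t$ is the usual projected kernel. An affine change of units makes the window $E=[0,1]$. This change may depend on observed $\mathcal F_t$-measurable variables, such as a volatility index.

We observe $R_t$, finitely many $\mathcal F_t$-measurable strikes $X_{ti}$, and undiscounted call quotes

$$Y_{ti}=\int(u-X_{ti})_+\,q_t(u)\,du+\varepsilon_{ti}.\tag{1}$$

The pair $(R_t,\varepsilon_t)$ is $\mathcal F_{t+1}$-measurable. The state itself is not observed.

An *economy* is a probability law for these objects that satisfies assumptions (A1)–(A3) of the Appendix. In brief, the strikes have mesh at most $1/m$, and the errors are conditionally sub-Gaussian with scale $\sigma\le1$. Both densities lie between $1/M$ and $M$ on $E$, and the Hölder norm $\|q_t\|_\beta$ is at most $M$. The value $\beta=0$ imposes no smoothness.

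We compare two sets of economies.

- $H_0$: almost surely, every $\mathcal K_t$ is nonincreasing on $E$.
- $H_1(\delta)$: almost surely, $\|\mathcal K_t\|_s\le M$ for every $t$, and there is a possibly random interval $[x_0,y_0]\subset[1/4,3/4]$ on which every $\mathcal K_t$ is nondecreasing, with
$$\frac1n\sum_{t=1}^n\{\mathcal K_t(y_0)-\mathcal K_t(x_0)\}\ge\delta.$$

Under $H_0$ the kernels may have jumps. Under $H_1(\delta)$ the size and shape of the bump may vary over time. Some persistence is necessary. If $q_t=q$ and $p_t=q(1+Z_tg)$, with $\int qg=0$ and independent hidden fair signs $Z_t$, then the data have exactly the risk-neutral law, whatever the shape of $g$.

### 1.1 PK and Determinants of Option Payoffs

The first lemma provides localized payoffs that average the quote errors over neighboring strikes.

**Lemma 1:** *Assume (A1). Let $a\ge6/m$ and $[x-a,x+a]\subset E$. There are weights $\theta_{ti}$, depending only on $x$, $a$ and the strikes, such that $f_{t,x,a}(u)=\sum_i\theta_{ti}(u-X_{ti})_+$ is a probability density with mean $x$ and support in $[x-a,x+a]$, and*

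$$f_{t,x,a}\le12/a,\qquad \sum_i\theta_{ti}^2\le 2^{22}/(ma^5).$$

For such a payoff $f$, write $Q_t(f)=\int fq_t$ for its price, $\hat Q_t(f)=\sum_i\theta_{ti}Y_{ti}$ for its quoted price, and $P_t(f)=\int fp_t$ for its expected payoff. For two payoffs,

$$Q_t(f)P_t(g)-Q_t(g)P_t(f)=\iint f(u)g(v)q_t(u)q_t(v)\{w_t(v)-w_t(u)\}\,du\,dv.\tag{2}$$

Under $H_0$ this determinant is nonnegative when the support of $f$ lies to the left of that of $g$. Its sign therefore survives averaging over states. It also has an unbiased estimator based on a single period.

With $f_t=f_{t,x,a}$ and $g_t=f_{t,y,b}$, define

$$B(x,a;y,b)=\frac1n\sum_t\{Q_t(f_t)P_t(g_t)-Q_t(g_t)P_t(f_t)\},$$

$$\hat B(x,a;y,b)=\frac1n\sum_t\{\hat Q_t(f_t)g_t(R_t)-\hat Q_t(g_t)f_t(R_t)\}.$$

The mixed difference across scales is

$$\nabla B(x,a;y,b)=B(x,a;y,b)-B(x,2a;y,b)-B(x,a;y,2b)+B(x,2a;y,2b).$$

Writing osc for supremum minus infimum, put

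$$\omega_x(a)=\frac1n\sum_t\operatorname*{osc}_{[x-a,x+a]\cap E}w_t,\qquad D(x,y)=\frac1n\sum_t|w_t(y)-w_t(x)|.$$

**Lemma 2:** *Under (A1) and (A3), whenever the payoffs involved are defined,*

$$|\nabla B(x,a;y,b)|\le64M^2\{a^\beta\omega_y(2b)+b^\beta\omega_x(2a)+a^\beta b^\beta D(x,y)\}.\tag{3}$$

*Under $H_0$, the function $W=n^{-1}\sum_tw_t$ is nondecreasing, and for $x+a\le y-a$,*

$$B(x,a;y,a)\ge M^{-2}\{W(y-a)-W(x+a)\}.\tag{4}$$

*Proof.* The function $d=f_{t,x,a}-f_{t,x,2a}$ annihilates affine functions, is supported in $[x-2a,x+2a]$, and has $\int|d|\le2$. Hence $|\int dq_t|\le8Ma^\beta$ and $\int|d|q_t\le2M$. The same holds at $(y,b)$. Apply (2) to these two differences and write

$$w_t(v)-w_t(u)=\{w_t(v)-w_t(y)\}+\{w_t(x)-w_t(u)\}+\{w_t(y)-w_t(x)\}.$$

Each of the three integrals factorizes, which gives (3). Inequality (4) follows from (2), monotonicity and $q_t\ge1/M$. ■

## 2 CONFIDENCE BAND AND MONOTONICITY TEST

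Fix a level $\alpha\in(0,1/3)$ and set

$$\lambda=\log(2n^4/\alpha),\qquad \Delta=\max(6/m,\,4\lambda/n).$$

We call the points of $\Delta\mathbb Z\cap E$ *grid points* and the numbers $\Delta,2\Delta,4\Delta,\dots$ *scales*. Let $\mathcal I$ consist of the pairs $(x,a)$ of a grid point and a scale with $[x-a,x+a]\subset E$. It has at most $n^2$ elements. Define

$$\rho(a,b)=12\Big\{\frac{M\lambda}{nb}\Big(M^2+\frac{2^{22}\sigma^2}{ma^5}\Big)\Big\}^{1/2},\qquad r(a,b)=\rho(a,b)+\rho(b,a).$$

**Lemma 3:** *Under (A1)–(A3), with probability at least $1-\alpha$,*

$$|\hat B(x,a;y,b)-B(x,a;y,b)|\le r(a,b)\quad\text{for all }(x,a),(y,b)\in\mathcal I.\tag{5}$$

### 2.1 A Test by Linear Programming

Under $H_0$, the oscillations in (3) are increments of the single function $W$. Lemma 2 then becomes a system of linear inequalities.

For a nondecreasing function $W$ on the grid, let $\omega^0_x(a)$ be its oscillation over the grid points in $[x-a,x+a]$. Put $D^0(x,y)=W(x\vee y)-W(x\wedge y)$. Both quantities are linear in $W$.

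**The test.** Reject $H_0$ unless there exist an array $B^0$ on $\mathcal I\times\mathcal I$ and a nondecreasing function $W$ on the grid, with $0\le W\le M^2$, such that:

1. $B^0$ lies in the band, that is, $|B^0-\hat B|\le r$;
2. $B^0$ and $W$ satisfy (4);
3. $B^0$ satisfies (3) with $\omega^0,D^0$ in place of $\omega,D$.

This is a linear feasibility problem of size polynomial in $1/\Delta$. It uses $\alpha,\beta,M,\sigma$, and it requires neither $s$ nor a choice of bandwidth. Let

$$\delta^*=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+1}},\ \Big(\frac{\sigma^2\log n}{nm}\Big)^{\frac{s}{2s+6-\beta/s}},\ m^{-s}\Big\}.\tag{6}$$

**Theorem 1:** *Assume (A1)–(A3). In every economy in $H_0$, the test rejects with probability at most $\alpha$. If $0<s\le2$ and $\beta\le s$, there is a constant $C^*=C^*(\alpha,\beta,s,M)$ such that the test rejects with probability at least $1-\alpha$ in every economy in $H_1(C^*\delta^*)$.*

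The proof is in Section 5.3. The first term of (6) reflects the randomness of returns, the second the quote errors, and the third the discreteness of strikes. We have $\delta^*\to0$ whenever $n,m\to\infty$, at any relative speed.

Using only equal scales $a=b$ would give the exponent $s/(2s+6)$ in the middle term. The improvement comes from pairing narrow payoffs with wide ones. The main step of the proof controls the resulting bias without assuming that the kernels in $H_0$ are smooth.

## 3 HOW MUCH CAN STATE DEPENDENCE EXPLAIN?

Call an economy *elementary* if its periods are i.i.d., its strikes are $0,1/m,\dots,1$, and its quote errors are independent $\mathrm N(0,\sigma^2)$ variables, independent of states and returns. Such economies already determine the rate.

**Theorem 2:** *Let $0<s\le2$ and $0\le\beta\le s$. There is $c^*=c^*(\alpha,\beta,s,M)>0$ with the following property. For all $n\ge2$, $m\ge1$ and $\sigma\in[0,1]$, every test of level $\alpha$ over the elementary economies in $H_0$ has power at most $2\alpha$ against some elementary economy in $H_1(c^*\delta^*)$.*

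Theorems 1 and 2 show that $\delta^*$ is the minimax separation rate. In particular, arbitrary serial dependence of the hidden states costs only a constant factor relative to i.i.d. states.

The middle exponent has a direct interpretation. Let the SPD contain a random ripple of width $h$ and height $h^\beta$. Let the kernel shift at the same time by $h^{s-\beta}$, over a region of width $H=h^{1-\beta/s}$. Both perturbations have mean zero, but their product leaves a bump of height $h^s$ in the return distribution. What distinguishes this bump from a real one is the correlation between quotes and returns. The information per period about that correlation is at most of order

$$\frac{mh^{5+2\beta}}{\sigma^2}\cdot h^{2(s-\beta)}H=\frac{m}{\sigma^2}\,h^{2s+6-\beta/s}.$$

At $\beta=s$ the exponent is $s/(2s+5)$, as in the estimation of a second derivative. For $\beta=s=2$ this is the exponent $2/9$ underlying Härdle, Okhrin, and Wang (2015). For $\beta<s$ it is strictly smaller. If $\sigma>0$ is fixed and $m\asymp n^\gamma$, the middle term dominates for

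$$\frac{1}{2s+5-\beta/s}<\gamma<\frac{5-\beta/s}{2s+1}.$$

The next result shows that the same exponent is needed even when the puzzle never changes. It also shows that quotes must be paired with the returns of their own periods.

**Theorem 3:** *Let $0<s\le2$ and $0\le\beta\le s$. Let $H_1^{\rm fix}(\delta)$ consist of the elementary economies in $H_1(\delta)$ whose kernel on $E$ is one nonrandom function for all $t$.*

*(i) Theorem 2 remains true with $H_1(c^*\delta^*)$ replaced by*
$$H_1^{\rm fix}\big(c^*\{\sigma^2/(nm)\}^{s/(2s+6-\beta/s)}\big).$$

*(ii) There is $\delta_0>0$ such that, for all $n$, $m$ and $\sigma\in[0,1]$, some elementary economy in $H_0$ and some economy in $H_1^{\rm fix}(\delta_0)$ have the same law of quotes and the same law of returns.*

By (ii) and independence across periods, a procedure that takes quotes from some periods and returns from other periods rejects equally often in the two economies. This applies to any comparison of a current SPD with a density fitted to past returns, however accurate both estimates are.

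## 4 CONCLUSIONS

Under (A1)–(A3), monotonicity of the conditional pricing kernel can be tested without observing investors' information and without a model for the evolution of beliefs or preferences. For persistent $s$-Hölder violations, with $0<s\le2$ and $\beta\le s$, the smallest uniformly detectable rise has order $\delta^*$. Above a constant multiple of this size, no economy in $H_0$ can account for the data. Below a smaller multiple, some violations escape every valid test.

The results concern finite-sample validity and optimal rates. The numerical constants are conservative, and we make no claim about power at the sample sizes of current data sets. The test requires known values of $\beta$, $M$ and $\sigma$. It also requires the quote errors to be centered given the state and the subsequent return.

## 5 APPENDIX

For a function on $E$, let $\|g\|_0=\sup|g|$. For $0<\gamma\le1$, let $\|g\|_\gamma$ be $\|g\|_0$ plus the $\gamma$-Hölder seminorm. For $1<\gamma\le2$, let $\|g\|_\gamma=\|g\|_0+\|g'\|_{\gamma-1}$.

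**Assumptions.** The following hold almost surely for every $t$.

(A1) Every closed subinterval of $E$ of length $1/m$ contains a strike $X_{ti}$. Here $m\ge1$ is an integer.

(A2) For some $\sigma\in[0,1]$ and all vectors $\theta$,
$$\mathsf E[\exp(\theta^\top\varepsilon_t)\mid\mathcal F_t,R_t]\le\exp(\sigma^2|\theta|^2/2).$$

(A3) For some $M\ge4$ and $\beta\in[0,2]$, we have $1/M\le p_t,q_t\le M$ on $E$ and $\|q_t\|_\beta\le M$.

Assumption (A2) allows heteroscedastic errors and dependence across strikes. Below, $c$ and $C$ denote positive constants that depend only on $(\alpha,\beta,s,M)$.

### 5.1 Proof of Lemma 1

Let $z_0$ be the smallest strike not below $x-a$. As long as $z_i\le x+a-2/m$, let $z_{i+1}$ be the smallest strike not below $z_i+1/m$. By (A1), $z_0\le x-a+1/m$, all gaps lie in $[1/m,2/m]$, and the last point lies in $(x+a-2/m,\,x+a]$. Put $k=\lfloor am/6\rfloor\ge am/12$. There are more than $3k$ gaps.

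Let $T_i$ be the triangular probability density with knots $z_{i-k},z_i,z_{i+k}$. It is a butterfly payoff of height at most $m/k$. Its three call weights are bounded in absolute value by $(m/k)^2$, $2(m/k)^2$ and $(m/k)^2$. The weight vector of $F_i=k^{-1}\sum_{j=0}^{k-1}T_{i+j}$ therefore has Euclidean norm at most $4(m/k)^2k^{-1/2}$.

Each $F_i$ spans $3k-1$ gaps. Since $6k/m\le a$, the first $F_i$ is supported to the left of $x$ and the last to the right. Hence a convex combination of two consecutive ones has mean $x$. It is supported in an interval of length at most $6k/m\le a$ that contains $x$. The stated bounds follow from $m/k\le12/a$ and $16\cdot12^5<2^{22}$. ■

### 5.2 Proof of Lemma 3

Fix $(x,a),(y,b)\in\mathcal I$. Put $S^2=M^2+2^{22}\sigma^2/(ma^5)$, and let $|u|\le b/(24S)$. By (A2) and Lemma 1,

$$\mathsf E[\exp\{u\hat Q_t(f_t)g_t(R_t)\}\mid\mathcal F_t,R_t]\le e^z,\qquad z=uQ_t(f_t)g_t(R_t)+\tfrac12u^2S^2g_t(R_t)^2.$$

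Since $Q_t(f_t)\le S$ and $|u|Sg_t\le1/2$, we have $|z|\le\frac54|u|Sg_t(R_t)\le1$. Therefore

$$e^z\le1+z+z^2\le1+uQ_t(f_t)g_t(R_t)+3u^2S^2g_t(R_t)^2.$$

Also $\int g_t^2p_t\le12M/b$. It follows that $U_t=\hat Q_t(f_t)g_t(R_t)-Q_t(f_t)P_t(g_t)$ satisfies

$$\mathsf E[e^{uU_t}\mid\mathcal F_t]\le\exp(36Mu^2S^2/b).$$

Take $|u|=S^{-1}\{\lambda b/(36Mn)\}^{1/2}$, which is admissible because $b\ge4\lambda/n$ and $M\ge4$. Iterated conditioning and Markov's inequality give

$$\mathrm P\Big\{\Big|\frac1n\sum_tU_t\Big|>\rho(a,b)\Big\}\le2e^{-\lambda}.$$

A union bound over at most $n^4$ ordered pairs proves (5). ■

### 5.3 Proof of Theorem 1

Under $H_0$ and on the event (5), Lemma 2 shows that $B^0=B$ and $W=n^{-1}\sum_tw_t$ are feasible. This proves the statement about the level.

The argument for power is deterministic. Suppose that (5) holds and that a feasible pair $(B^0,W)$ exists. Then $|B^0-B|\le2r$. We derive a contradiction with $H_1(C^*\delta^*)$, using two lemmas.

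**Lemma 4:** *Let $0<\epsilon\le1/50$. Let $a\le\epsilon$ be a scale with $a^s\ge\delta^*$, and let $x,y$ be grid points in $[1/10,9/10]$. Suppose that $\omega^0_z(b)+\omega_z(b)\le Gb^s$ for $z\in\{x,y\}$ and all scales $b\ge a$. Then*

$$|(B^0-B)(x,a;y,a)|\le C\epsilon^{-1/2}\delta^*+\tau(\epsilon)\{Ga^s+D^0(x,y)+D(x,y)\},\tag{7}$$

*where $\tau(\epsilon)=C(\epsilon^s+\epsilon^{2\beta})$ if $\beta>0$, and $\tau(\epsilon)=0$ if $\beta=0$.*

*Proof.* Let $J$ be the largest nonnegative integer with $2^J\le\epsilon a^{-\beta/s}$, or $J=0$ if there is none. Put $a_j=2^ja$. In either case $a_J\le\epsilon$ and $2^J\ge\epsilon a^{-\beta/s}/2$.

Set $e(j,l)=(B^0-B)(x,a_j;y,a_l)$ for $0\le j,l\le J$, and $e(j,l)=0$ if an index exceeds $J$. With

$$\nabla e(j,l)=e(j,l)-e(j+1,l)-e(j,l+1)+e(j+1,l+1),$$

we have $e(0,0)=\sum_{j,l=0}^J\nabla e(j,l)$. Split this sum according to the set

$$\Lambda=\{(j,l):\ j,l\ge0,\ \max(j,l)+2\min(j,l)<J\}.$$

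*Terms outside $\Lambda$.* For fixed $j$, the terms with $l\ge j$ run from $l_j=\max(j,J-2j)$ to $J$. They telescope to $e(j,l_j)-e(j+1,l_j)$. The terms with $j>l$ telescope in the same way, starting from an index $j\ge l_l$. The function $r$ is symmetric and decreasing in each argument, so the total is at most $8\sum_jr(a_j,a_{l_j})$ in absolute value.

For $b\le b'$,

$$r(b,b')\le C\Big(\frac{\log n}{nb}\Big)^{1/2}+C\Big(\frac{\sigma^2\log n}{nmb^5b'}\Big)^{1/2}.$$

Since $a_j^5a_{l_j}\ge2^{J+3j}a^6$, the sums over $j$ are geometric. Their total is at most

$$C\Big(\frac{\log n}{na}\Big)^{1/2}+C\Big(\frac{\sigma^2\log n}{\epsilon\,nm\,a^{6-\beta/s}}\Big)^{1/2}\le C\epsilon^{-1/2}\delta^*.$$

The last step uses $a\ge(\delta^*)^{1/s}$ and (6).

*Terms inside $\Lambda$.* These occur only if $J\ge1$, which implies $\beta>0$ and $2^J\le\epsilon a^{-\beta/s}$. Both indices are below $J$, so (3) applies to both arrays:

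$$|\nabla e(j,l)|\le CG(a_j^\beta a_l^s+a_l^\beta a_j^s)+Ca_j^\beta a_l^\beta\{D^0(x,y)+D(x,y)\}.$$

For $j\le l$ we have $a_l^\beta a_j^s\le a_j^\beta a_l^s$, because $\beta\le s$. Hence

$$\sum_\Lambda(a_j^\beta a_l^s+a_l^\beta a_j^s)\le Ca^{\beta+s}\sum_{j\ge0}2^{j\beta+(J-2j)s}\le Ca^{\beta+s}2^{Js}\le C\epsilon^sa^s.$$

Finally, $\sum_\Lambda a_j^\beta a_l^\beta\le Ca_J^{2\beta}\le C\epsilon^{2\beta}$. ■

**Lemma 5:** *Under $H_1(\delta)$ with $\delta>0$, there are $\ell\in[c\delta^{1/s},1]$ and points $x'<y'$ in $[9/40,31/40]$ with the following properties. If $D^+$ and $D^-$ are the averages over $t$ of the positive and negative parts of $w_t(y')-w_t(x')$, then*

$$D^--4M^4D^+\ge c\ell^s.\tag{8}$$

*Moreover, for $z\in\{x',y'\}$ and all $b>0$,*

$$\omega_z(b)\le C\{b^s+\ell^s(b/\ell)^{s\wedge1}\}.\tag{9}$$

*Proof.* Since $\mathcal K_t\ge M^{-2}$ and $\|\mathcal K_t\|_s\le M$, we have $\|w_t\|_s\le L$ for a constant $L$. Put $\ell_0=(\delta/M)^{1/s}\le1$. The choice $(x',y',\ell)=(x_0,y_0,\ell_0)$ gives $D^+=0$ and $D^-\ge M^{-2}\delta$, so (8) holds. If $s\le1$, then (9) holds as well.

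Let $s>1$ and put $\gamma(z)=n^{-1}\sum_t|w_t'(z)|$. Taylor's formula gives

$$\omega_z(b)\le2\gamma(z)b+2Lb^s.\tag{10}$$

If $\gamma\le\ell_0^{s-1}$ at both $x_0$ and $y_0$, the same choice works. Otherwise, take $z\in\{x_0,y_0\}$ with $\gamma(z)>\ell_0^{s-1}$. At this point $w_t'(z)\le0$ for all $t$. Fix a constant $\kappa>0$ so small that

$$\kappa L^{1/(s-1)}\le1/40,\qquad \kappa^{1-s}\ge(1+4M^4)L+1.$$

Set $\ell=\kappa\gamma(z)^{1/(s-1)}\in[\kappa\ell_0,1/40]$, $x'=z-\ell$ and $y'=z+\ell$. Then $w_t(y')-w_t(x')$ differs from $-2\ell|w_t'(z)|$ by at most $2L\ell^s$. Hence $D^+\le2L\ell^s$ and $D^-\ge2(\kappa^{1-s}-L)\ell^s$, which gives (8). Both $\gamma(x')$ and $\gamma(y')$ are at most $(\kappa^{1-s}+L)\ell^{s-1}$, so (10) gives (9). ■

We now complete the proof in three steps.

*Step 1: choice of constants.* Fix $\epsilon\le1/50$ so that $\tau=\tau(\epsilon)\le1/(40M^2)$. Apply Lemma 5 with $\delta=C^*\delta^*$. Let $\eta\in(0,\epsilon]$ be a small constant, to be fixed in Step 3. The constants $c,C$ below do not depend on $\eta$ or $C^*$.

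We have $\Delta\le C(\delta^*)^{1/s}$. Thus, once $C^*$ is large in terms of $\eta$, there is a scale $h\in(\eta\ell/2,\eta\ell]$, and $h^s$ exceeds both $\delta^*$ and the first term on the right of (7). Choose grid points $x,y$ within $\Delta$ of $x',y'$. They lie in $[1/5,4/5]$.

With suprema over $z\in\{x,y\}$ and all scales $b\ge h$, define the finite numbers

$$G_0=\sup\omega^0_z(b)/b^s,\qquad G_1=\sup\omega_z(b)/b^s.$$

Since $\omega_x(b)\le\omega_{x'}(2b)$ for $b\ge h$, and likewise at $y$, inequality (9) gives

$$(1+G_1)h^s\le C\eta^{s\wedge1}\ell^s.\tag{11}$$

*Step 2: feasibility forces $W$ to be regular near $x$ and $y$.* Let $z\in\{x,y\}$, and let $a\in[h,\epsilon]$ be a scale. By (4) for $B^0$, and by (2),

$$M^{-2}\omega_z^0(a)\le B^0(z-2a,a;z+2a,a),$$

$$|B(z-2a,a;z+2a,a)|\le M^2\omega_z(4a)\le16M^2G_1a^s.$$

For $b\ge a$, the intervals of radius $b$ around $z\pm2a$ lie in $[z-4b,z+4b]$. Lemma 4 therefore applies at these two points with $G=16(G_0+G_1)$. Also $(D^0+D)(z-2a,z+2a)\le4(G_0+G_1)a^s$. We obtain

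$$\frac{\omega_z^0(a)}{a^s}\le M^2\{16M^2G_1+1+20\tau(G_0+G_1)\}\le C(1+G_1)+\frac{G_0}{2}.$$

For scales $a>\epsilon$, the left side is at most $M^2\epsilon^{-s}$. Taking the supremum and rearranging gives

$$G_0\le C(1+G_1).\tag{12}$$

*Step 3: contradiction.* If $y'-x'\le4h$, then (8) and (9) give $c\ell^s\le\omega_{x'}(4h)\le C\eta^{s\wedge1}\ell^s$. This is impossible for small $\eta$. Thus $x+h\le y-h$, and (4) gives

$$B^0(x,h;y,h)\ge M^{-2}\{D^0(x,y)-2G_0h^s\}.$$

By (2) and (A3),

$$B(x,h;y,h)\le M^2D^+-M^{-2}D^-+M^2\{\omega_{x'}(2h)+\omega_{y'}(2h)\}.$$

Moreover, $D(x,y)\le D^++D^-+\omega_{x'}(h)+\omega_{y'}(h)$. Insert these bounds into (7), with $a=h$ and $G=G_0+G_1$. Using (9), (11) and (12), we get

$$(M^{-2}-\tau)\{D^0(x,y)+D^-\}-(M^2+\tau)D^+\le C\eta^{s\wedge1}\ell^s.$$

The left side is at least $(D^--4M^4D^+)/(2M^2)$, which is at least $c\ell^s$ by (8). Choosing first $\eta$ small and then $C^*$ large gives a contradiction. Hence the test rejects on the event (5). ■

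### 5.4 Proof of Theorem 2

*Building blocks.* Fix a nonzero $\Psi\in C_c^\infty(-1,1)$ such that $\psi=\Psi''$ satisfies $|\psi|\le1$. Fix $\varphi\in C_c^\infty(-2,2)$ with $\int\varphi=0$ and $\varphi=1$ on a neighborhood of $[-1,1]$. For $\ell\in(0,1]$ and a small constant $c_0>0$, put

$$h=\ell/8,\qquad H=\ell^{1-\beta/s}/8,\qquad \xi=c_0\ell^\beta,\qquad \zeta=c_0\ell^{s-\beta}.$$

Then $h\le H\le1/8$. The constants $C$ below do not depend on $c_0$.

Place $\lfloor1/(8H)\rfloor$ disjoint open cells of length $4H$ in $[1/4,3/4]$. In the central half of each cell, place $\lfloor H/h\rfloor$ functions $\psi_k=\psi\{(\cdot-u_k)/h\}$ with disjoint supports. Their total number is $N\ge1/(4\ell)$. Let $\varphi_k=\varphi\{(\cdot-v_k)/H\}$, where $v_k$ is the center of the cell containing $u_k$. Then $\varphi_k\psi_k=\psi_k$, and $\varphi_k$ is constant on the support of every $\psi_j$. Each $\psi_k$ has zero integral and zero first moment, and

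$$\int(u-x)_+\psi_k(u)\,du=h^2\Psi\{(x-u_k)/h\}.\tag{13}$$

A smooth function with bounded derivatives of orders $0,1,2$, rescaled to width $b\le1$, has $\gamma$-Hölder norm at most $Cb^{-\gamma}$ for $\gamma\le2$. The same holds for signed sums of translates with disjoint supports. For small $c_0$, this verifies (A3) in every construction below, and it verifies $\|\mathcal K_t\|_s\le M$ under the alternatives. All densities are supported on $[-1/2,3/2]$ and are at least $1/4$ there.

Take $\ell=(\delta^*)^{1/s}$. We distinguish cases according to the largest term in (6).

*Case 1: $\ell=1/m$.* The interval $(1/2,\,1/2+1/(2m))$ contains no strike. Translate $\psi_1$ so that its support lies in this interval and in $[1/4,3/4]$. Compare the null $q=p=1/2$ with

$$q=(1+c_0\ell^s\psi_1)/2,\qquad p=1/2.$$

By (13), the data have the same law in both economies. The second kernel increases on an interval by a constant multiple of $c_0\ell^s$. This proves the theorem in this case.

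*Reduction for the other two cases.* Now $\ell\le(\log n/n)^{1/10}\le n^{-1/20}$. We construct one null economy and $N$ alternatives whose one-period likelihood ratios $L_k$ satisfy

$$\mathsf E_0(L_k-1)(L_l-1)=0\quad(k\ne l),\qquad \mathsf E_0(L_k-1)^2\le\gamma\,\frac{\log n}{n},\tag{14}$$

with $\gamma=Cc_0^2$. For $n$ periods, the $\chi^2$ divergence of the uniform mixture of the alternatives from the null is then at most

$$N^{-1}(n^\gamma-1)\le4\gamma\,n^{\gamma-1/20}\log n\le C\gamma,$$

provided $\gamma\le1/40$. For small $c_0$, the total variation distance is therefore at most $\alpha$. Every level-$\alpha$ test then has average power at most $2\alpha$, as required.

*Case 2: $\ell^{2s+1}=\log n/n$.* Take $q=1/2$ throughout. Let $p=1/2$ under the null and $p=(1+c_0\ell^s\psi_k)/2$ under alternative $k$. The kernel rises by a constant multiple of $c_0\ell^s$ on an interval where $\psi_k$ decreases. We have $L_k-1=c_0\ell^s\psi_k(R)$, and (14) follows.

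*Case 3: $\ell^{2s+6-\beta/s}=\sigma^2\log n/(nm)$.* Here $\sigma>0$ and $\ell\ge1/m$. In each period, the hidden state consists of independent fair signs $Z_1,\dots,Z_N$. In all economies let

$$q=\tfrac12\Big(1+\xi\sum_jZ_j\psi_j\Big),\qquad q^{(k)}=q-\tfrac12\xi Z_k\psi_k.$$

Under the null, $p=q$. Under alternative $k$,

$$p=q-\zeta Z_k\varphi_kq^{(k)}.$$

This integrates to one because $\int\varphi_k=\int\varphi_k\psi_j=0$. The reciprocal kernel is

$$w=1-\zeta Z_k\varphi_k+\frac{\zeta\xi\psi_k}{1+\xi Z_k\psi_k}.$$

It satisfies $\|w-1\|_s\le C(\zeta H^{-s}+\zeta\xi h^{-s})\le Cc_0$. On the support of $\psi_k$, and in every state, $w$ is an increasing function of $\psi_k$ with derivative at least $\zeta\xi/4$. Since $\zeta\xi=c_0^2\ell^s$, alternative $k$ belongs to $H_1(cc_0^2\ell^s)$.

The quotes $Y$ have the same law in all these economies. By (13), different signs affect disjoint sets of quotes. The signs are therefore independent given $Y$, and the posterior means $\mu_k=\mathsf E[Z_k\mid Y]$ are independent and centered. At most $2hm+1\le2\ell m$ quotes depend on $Z_k$, so its squared signal-to-noise ratio satisfies

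$$\nu_k=\frac{\xi^2h^4}{4\sigma^2}\sum_i\Psi^2\{(i/m-u_k)/h\}\le\frac{C\xi^2\ell^5m}{\sigma^2}.$$

With $V$ standard normal, and since $\tanh$ is odd and 1-Lipschitz,

$$\mathsf E\mu_k^2=\mathsf E(Z_k\mu_k)=\mathsf E\tanh(\nu_k+\nu_k^{1/2}V)\le\nu_k.\tag{15}$$

Let $\bar q$ and $\bar q^{(k)}$ be obtained by replacing each $Z_j$ with $\mu_j$. Comparing the conditional densities of $R$ given $Y$ yields

$$L_k-1=-\zeta\mu_k\varphi_k(R)\,\bar q^{(k)}(R)/\bar q(R).$$

By (15),

$$\mathsf E_0(L_k-1)^2\le C\zeta^2H\nu_k\le Cc_0^4\,\ell^{2s+6-\beta/s}\,m/\sigma^2=Cc_0^4\log n/n.$$

For $k\ne l$,

$$\mathsf E_0(L_k-1)(L_l-1)=\zeta^2\int\varphi_k(u)\varphi_l(u)\,\mathsf E\Big[\mu_k\mu_l\frac{\bar q^{(k)}(u)\bar q^{(l)}(u)}{\bar q(u)}\Big]du.$$

At each $u$, the fraction depends on at most one $\mu_j$. At least one of $\mu_k,\mu_l$ is therefore independent of all other factors, and the expectation vanishes. This proves (14). ■

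### 5.5 Proof of Theorem 3

Use the building blocks of Section 5.4 with a single pair $\psi_1,\varphi_1$, both centered at $1/2$, and one hidden fair sign $Z$ per period. Choose an odd smooth function $S$ that vanishes on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $S'\ge|\varphi'|$. Put $S_1=S\{(\cdot-1/2)/H\}$ and

$$q=\tfrac12(1+\xi Z\psi_1),\qquad w^0=1+\zeta S_1+\zeta Z\varphi_1,\qquad w^1=1+\zeta S_1+\zeta\xi\psi_1.$$

The function $w^0$ is nondecreasing in both states. The function $p^0=qw^0$ integrates to one, because $S_1$ is odd about $1/2$, $S_1\psi_1=0$ and $\int q\varphi_1=0$. This defines the null economy.

Let $O=[-1/2,3/2]\setminus E$, which has length one, and set

$$g=\tfrac12\zeta\Big\{\varphi_1-\xi^2\psi_1^2+\xi^2\Big(\int\psi_1^2\Big)\mathbf 1_O\Big\},\qquad p^1=p^0-Zg.$$

The function $g$ is nonrandom, with $\int g=0$ and $\int g^2\le C\zeta^2H$. Using $Z^2=1$ and $\varphi_1\psi_1=\psi_1$, we find

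$$q(w^0-w^1)=\tfrac12\zeta Z(\varphi_1-\xi^2\psi_1^2).$$

Hence $p^1=qw^1$ on $E$. The function $w^1$ is nonrandom, satisfies $\|w^1-1\|_s\le Cc_0$, and equals $1+c_0^2\ell^s\psi_1$ on the support of $\psi_1$. The economy $(q,p^1)$ therefore belongs to $H_1^{\rm fix}(cc_0^2\ell^s)$.

The two economies have the same law of quotes. They also have the same law of returns, since $\mathsf E(Zg)=0$. Taking $\ell=1$ proves (ii).

For (i), put $\ell=\{\sigma^2/(nm)\}^{1/(2s+6-\beta/s)}$. If $\ell<1/m$, the construction of Case 1 in Section 5.4 applies, because its alternative has a fixed kernel. Otherwise, the two conditional densities of $R$ given $Y$ differ by $\mathsf E[Z\mid Y]\,g$. By (15), the one-period $\chi^2$ divergence is at most

$$C\zeta^2H\,\xi^2\ell^5m/\sigma^2\le Cc_0^4/n.$$

For $n$ periods it is at most $\exp(Cc_0^4)-1$. The total variation distance is thus at most $\alpha$ for small $c_0$. ■
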